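# Nearly optimal inapproximability of the min-max and min-max regret assignment problems with discrete scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-max and min-max regret assignment problems are strongly *NP*-hard when the scenarios are listed in the input. Let $N$ be the larger of the number of agents and the number of scenarios. We prove that, for every fixed $j\ge 2$, both problems are *NP*-hard to approximate within $\log N/\log^{(j)}N$, even with costs in $\{0,1\}$. Here $\log^{(j)}$ is the $j$ times iterated logarithm. Assuming that *NP* has no deterministic subexponential algorithms, we obtain two further results. First, no factor $\omega(\log N)$ is *NP*-hard. Second, the deterministic time needed for a ratio of order $h\log N$ is $2^{N^{\Theta(1/h)}}$, for $h$ between $2\log^*N$ and a small constant times $\log N/\log\log N$. Under the same assumption, the best ratio in quasi-polynomial time is $\Theta(\log^2N/\log\log N)$.

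**Keywords:** assignment problem, min-max, min-max regret, hardness of approximation, subexponential time.

## 1 Introduction

When the costs of an optimization problem are uncertain, one may describe them by a set of possible cost vectors, called *scenarios*. The min-max criterion evaluates a solution by its largest cost over the scenarios. The min-max regret criterion evaluates it by its largest excess over the optimum of a scenario. We consider both criteria for the assignment of $n$ agents to $n$ tasks in the *discrete scenario case*, where $K$ scenarios are listed explicitly. Throughout, $N=\max\{n,K\}$.

Both problems are *NP*-hard for $K=2$ (Kouvelis and Yu [16]). Aissi, Bazgan and Vanderpooten [1] proved that they are strongly *NP*-hard when $K$ is unbounded, by a value preserving reduction from shortest path. They also proved strong *NP*-hardness of the regret version with interval data. We do not treat that version; see [15] for recent work on it.

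Several inapproximability results followed. Under $P\ne NP$, the strongest one we know of excludes every constant ratio (Kasperski, Kurpisz and Zieliński [13]). Larger factors have been obtained for shortest path under stronger assumptions, and they pass to assignment through [1]. Kasperski and Zieliński [14] obtained $\log^{1-\varepsilon}K$, and Makarychev, Ovsiankin and Tani [18] obtained $\Omega(\log N/\log\log N)$, assuming that *NP* has no quasi-polynomial (respectively, randomized quasi-polynomial) algorithms. The largest known factor is $\Omega(\log^2N/(\log\log N)^4)$, due to Carlson, Makarychev and Mosenzon [5]. It holds against quasi-polynomial algorithms if
$$NP\not\subseteq SUBEXP=\bigcap_{\delta>0}DTIME(2^{n^\delta}).$$
On the positive side, Li, Xu and Zhang [17] gave a quasi-polynomial $O(\log n\log K)$-approximation for min-max shortest path. Bamas, Li and Rohwedder [3] extended quasi-polynomial polylogarithmic approximation to general dynamic programs and to matching problems.

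We strengthen the discrete scenario theorems of [1] as follows. All statements hold for both criteria and concern deterministic algorithms and reductions.

- For every fixed $j\ge2$, approximation within $\log N/\log^{(j)}N$ is *NP*-hard (Theorem 1). No factor $\omega(\log N)$ is *NP*-hard unless $NP\subseteq SUBEXP$ (Corollary 2).
- No polynomial algorithm has ratio $O(\log N)$ unless $NP\subseteq DTIME(n^{O(\log^*n)})$ (Theorem 2).
- If $NP\not\subseteq SUBEXP$, a ratio of order $h\log N$ takes time $2^{N^{\Theta(1/h)}}$, for $h$ from $2\log^*N$ to a small constant times $\log N/\log\log N$ (Theorems 3 and 4). At the quasi-polynomial end, this improves the bound of [5] by a factor $(\log\log N)^3$ and is tight (Corollary 1).

Our reduction uses the recursive graph of [5], whose antecedents are [11, 14]. From [5] we also take the idea of gaining a standard deviation at each level of the recursion. What is new is the family of scenarios. For a label cover instance of size $m$, each level multiplies their number by only $m^{O(1)}$. Yet a bounded number of levels brings the gap close to $\log m$, and each later level raises a gap $y$ by $\Omega(\sqrt{y\log m})$, compared with $\Omega(\sqrt y)$ in [5]. Moreover, the label cover instance need not be amplified as the depth grows. Bounds of a similar form for Steiner problems appear in [7, 10].

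Section 2 gives the definitions. Section 3 presents the reduction from which all our lower bounds follow. It is applied to polynomial time in Section 4. Section 5 treats larger running times and gives the matching algorithm. Section 6 lists open questions.

## 2 Preliminaries

Logarithms are in base 2, $[r]=\{1,\dots,r\}$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$.

An *assignment* is a perfect matching $a$ of a complete bipartite graph with $n$ vertices on each side. A scenario $c$ gives a nonnegative integer cost $c(e)$ to each edge, and $val(a,c)=\sum_{e\in a}c(e)$. For a list $C$ of $K$ scenarios, let
$$val_{max}(a)=\max_{c\in C}val(a,c),\qquad R_{max}(a)=\max_{c\in C}\Big(val(a,c)-\min_{a'}val(a',c)\Big).$$

DISCRETE MIN-MAX ASSIGNMENT

**Input:** A complete bipartite graph with $n$ vertices on each side and a list $C$ of $K$ scenarios.

**Output:** An assignment minimizing $val_{max}$.

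DISCRETE MIN-MAX REGRET ASSIGNMENT

**Input:** As above.

**Output:** An assignment minimizing $R_{max}$.

Call an instance *simple* if all costs are in $\{0,1\}$ and every scenario admits an assignment of cost 0. On simple instances $R_{max}=val_{max}$, so a lower bound for them applies to both problems.

We reduce from the following problem.

GAP LABEL COVER

**Input:** An integer $m$ in unary, a bipartite multigraph $(U\cup V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$, where $|E|,|\Sigma|\le m$. A labeling $\sigma:U\cup V\to\Sigma$ *satisfies* the edge $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

**Question:** Does some labeling satisfy all edges (a *positive* instance), or does every labeling satisfy at most a fraction $\varepsilon=(\log m)^{-3}$ of them (a *negative* instance)? One of the two cases is promised to hold.

Dinur and Steurer [8, Corollary 1.4], building on Moshkovitz and Raz [20], proved that this problem is *NP*-hard, with any constant in place of the exponent 3. They allow partial maps, which makes no difference. A label of $u$ on which some map at $u$ is undefined can be made a duplicate of a label on which all are defined. If there is no such label, the instance is recognized as negative.

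We always assume that $m$ exceeds a sufficiently large constant, since smaller instances can be solved by enumeration.

## 3 Reduction from label cover to the assignment problem

Fix an instance of GAP LABEL COVER and an integer $h$ with $1\le h\le m$. Let $s$ be the power of two with $\log m\le s<2\log m$. Then $\varepsilon\le8/s^3$, and we may assume $s\ge64$. We first build a shortest path instance.

### 3.1 The graph

A *block* is a pair $(i,u)\in[s]\times U$. A *letter* is a triple $(i,u,\ell)\in[s]\times U\times\Sigma$, and a *word* is a sequence of at most $h$ letters. The *children* of a word are obtained by appending one letter.

For each word $\omega$ we define an acyclic digraph $D(\omega)$ with a source and a sink.

- If $\omega$ has length $h$, then $D(\omega)$ is a single arc, called the arc of $\omega$.
- Otherwise, take vertices $z_0,\dots,z_{s|U|}$, the first being the source and the last the sink. For the $k$-th block $(i,u)$ and each $\ell\in\Sigma$, add the digraph $D(\omega\,(i,u,\ell))$, an arc from $z_{k-1}$ to its source, and an arc from its sink to $z_k$.

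Let $D$ be the digraph of the empty word. In this section, a *path* runs from the source to the sink of $D$. It *visits* $\omega$ if it passes through $D(\omega)$. For every visited word $\omega$ of length less than $h$, the path selects one label $\sigma_\omega(i,u)$ in each block. These selections are unconstrained, and they determine the visited children of $\omega$.

### 3.2 The scenarios

Let $\mathbb F$ be a field of characteristic two with $m^7\le|\mathbb F|<2m^7$, whose elements are written as bit strings. Identify the set of letters, and also $\Sigma$, with subsets of $\mathbb F$. Let $\mathcal H$ be the family of the $|\mathbb F|^5$ functions
$$g(x_1,\dots,x_k)=f\Big(\sum_{i=1}^k x_i\lambda^{i-1}\Big),\qquad \lambda\in\mathbb F,\quad f\in\mathbb F[X],\quad\deg f\le3,$$
defined on sequences of at most $h$ elements of $\mathbb F$.

For $v\in V$, let $E_v$ be the set of edges at $v$. Fix a map $\eta_v:\mathbb F\to E_v$ under which each edge has at most $2|\mathbb F|/|E_v|$ preimages. Fix also distinct elements $\zeta_1,\dots,\zeta_s$ of $\mathbb F$. A *star* is specified by $v\in V$ and $\alpha,\beta\in\mathbb F$, and consists of the edges
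$$e_i=(u_i,v)=\eta_v(\alpha+\beta\zeta_i),\qquad i\in[s].$$
In a *random star*, $v$ has probability $|E_v|/|E|$, and $\alpha,\beta$ are uniform and independent.

A *rule* consists of a star, an integer $r$ with $2\le r\le s$, and a function $\varphi$ that maps each pair (word, element of $\Sigma$) to $[r]$. The rule *accepts* the child $\omega\,(i,u,\ell)$ of $\omega$ if
$$i\le r,\qquad u=u_i,\qquad \varphi(\omega,\pi_{e_i}(\ell))=i.$$
Tests of this kind go back to the partition systems of Feige [9]; see also [19]. We use all rules of the two following types.

1. Choose a star, an integer $2\le r\le s$, a power of two $Q$ with $r^Q\le2^{12s}$, a function $g\in\mathcal H$, and a table $T:\{0,1\}^{\log Q}\to[r]$. Then $\varphi(\omega,\kappa)$ is the value of $T$ on the first $\log Q$ bits of $g(\omega,\kappa)$.

2. Let $r=2$. Choose a star, functions $g,g'\in\mathcal H$, and a table $T:\{0,1\}^{\log s}\to\{-1,1\}$. Let $b(\omega)$ be the first $\log s$ bits of $g(\omega)$. Let $\theta(\omega)$ and $\chi(\kappa)$ be the last bits of $g(\omega)$ and $g'(\kappa)$, read as signs $\pm1$. Then $\varphi(\omega,\kappa)=1$ if $T(b(\omega))\theta(\omega)\chi(\kappa)=1$, and $\varphi(\omega,\kappa)=2$ otherwise.

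Since $2^s<m^2$, there are $m^{O(1)}$ rules.

Each sequence $(\rho_1,\dots,\rho_h)$ of rules defines a scenario for $D$. The empty word is *active*. A word of length $k\ge1$ is active if its parent is active and $\rho_k$ accepts it. The arcs of the active words of length $h$ have length 1, and all other arcs have length 0.

Given a path, a visited word $\omega$ of length less than $h$, and a star, put $\kappa_i(\omega)=\pi_{e_i}(\sigma_\omega(i,u_i))$. The number of visited children of $\omega$ accepted by a rule with this star is
$$\big|\{i\in[r]:\varphi(\omega,\kappa_i(\omega))=i\}\big|.\tag{1}$$

### 3.3 Properties of the reduction

**Proposition 1.**

*(i) Let $Z$ be a set of at most $m^3$ sequences over $\mathbb F$, all of the same length $k\le h$. There is a distribution on $\mathcal H$ under which the values $g(x)$, $x\in Z$, are uniform and 4-wise independent.*

*(ii) Suppose the label cover instance is negative. For any path, any visited word $\omega$ of length less than $h$, and any $i\ne i'$, a random star gives $\kappa_i(\omega)=\kappa_{i'}(\omega)$ with probability at most $4\varepsilon$.*

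*Proof.* (i) Two distinct sequences in $Z$ give the same sum $\sum_i x_i\lambda^{i-1}$ for fewer than $h$ values of $\lambda$. As $\binom{|Z|}{2}h<|\mathbb F|$, some $\lambda$ makes all the sums distinct. Fix it and choose $f$ uniformly.

(ii) The pair $(\alpha+\beta\zeta_i,\alpha+\beta\zeta_{i'})$ is uniform on $\mathbb F^2$. Given $v$, each value of $(e_i,e_{i'})$ therefore has probability at most $4/|E_v|^2$. So it suffices to prove the bound $\varepsilon$ when $e_i,e_{i'}$ are independent and uniform in $E_v$.

Label each $u\in U$ by $\sigma_\omega(i,u)$. Label each $v\in V$ by $\pi_{e'}(\sigma_\omega(i',u'))$, where $e'=(u',v)$ is uniform in $E_v$. The probability in question is the expected fraction of edges satisfied by this labeling, which is at most $\varepsilon$. □

The next proposition is the main step. It shows how one rule can increase the number of active words on a given path.

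**Proposition 2.** *Suppose the label cover instance is negative. Fix a path and a set $Y$ of $y$ visited words, all of the same length less than $h$.*

*(i) If $t$ is a real number with $8\le t\le s$ and $y\ge s/t$, some rule accepts at least $s/\log t$ visited children of words in $Y$.*

*(ii) If $s/8\le y\le m^3$, some rule accepts at least $y+\sqrt{ys}/12$ visited children of words in $Y$.*

*Proof.* (i) We use a rule of type 1. After discarding words, assume $y=\lceil s/t\rceil\le2s/t$. Let $r=\lceil2t/\log t\rceil$ and $q=yr$. Since $t\ge8$,
$$2\le r\le\frac{3t}{\log t}\le t\le s,\qquad \frac{2s}{\log t}\le q\le\frac{6s}{\log t}\le2s.$$
By Proposition 1(ii), the probability that $\kappa_i(\omega)=\kappa_{i'}(\omega)$ for some $\omega\in Y$ and some $i<i'\le r$ is at most
$$2yr^2\varepsilon\le4s^2\varepsilon\le32/s<1.$$
Fix a star for which this does not happen. The $q$ sequences $(\omega,\kappa_i(\omega))$, with $\omega\in Y$ and $i\in[r]$, are then distinct.

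Let $Q$ be the power of two with $q\le Q<2q$. Then $Q\log r\le12s$, as required. Place the $q$ sequences in $Q$ buckets according to the first $\log Q$ bits of $g$. Under the distribution of Proposition 1(i), the expected number of pairs sharing a bucket is $\binom q2/Q<q/2$. The number of nonempty buckets is at least $q$ minus the number of such pairs. Hence some $g$ gives at least $q/2$ nonempty buckets.

In each nonempty bucket, pick one sequence $(\omega,\kappa_i(\omega))$ and let $T$ take the value $i$ there. By (1), at least $q/2\ge s/\log t$ visited children are accepted.

(ii) We use a rule of type 2. Put
$$\xi(\omega)=\tfrac12\big(\chi(\kappa_1(\omega))-\chi(\kappa_2(\omega))\big)\in\{-1,0,1\}.$$
Choose a random star and, independently, choose $g'$ as in Proposition 1(i) with $Z=\Sigma$. Each $\xi(\omega)$ is nonzero with probability at least $(1-4\varepsilon)/2\ge1/4$. Fix the star and $g'$ so that the number $z$ of words $\omega\in Y$ with $\xi(\omega)\ne0$ is at least $y/4$.

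Writing $\tau=T(b(\omega))\theta(\omega)$, the count (1) equals
$$\frac{1+\tau\chi(\kappa_1(\omega))}2+\frac{1-\tau\chi(\kappa_2(\omega))}2=1+\tau\xi(\omega).$$
Its sum over $Y$ is $y+\sum_bT(b)S_b$, where
$$S_b=\sum_{\omega\in Y}\mathbf 1[b(\omega)=b]\,\theta(\omega)\xi(\omega),\qquad b\in\{0,1\}^{\log s}.$$
Once $g$ is fixed, a suitable table makes this sum equal to $y+\sum_b|S_b|$.

Choose $g$ as in Proposition 1(i) with $Z=Y$. The terms of $S_b$ are 4-wise independent and have mean zero. Exactly $z$ of them are not identically zero, and each of these has second and fourth moments $1/s$. With $\mu=z/s\ge1/32$, we get
$$\mathbb E S_b^2=\mu,\qquad \mathbb E S_b^4\le\mu+3\mu^2\le35\mu^2.$$
Hölder's inequality, used as in Berger's fourth moment method [4], gives
$$\mathbb E|S_b|\ge\frac{(\mathbb E S_b^2)^{3/2}}{(\mathbb E S_b^4)^{1/2}}\ge\frac{\sqrt\mu}6.$$
There are $s$ values of $b$, so some $g$ satisfies $\sum_b|S_b|\ge\sqrt{zs}/6\ge\sqrt{ys}/12$. □

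We now iterate these two steps and pass from paths to assignments.

**Proposition 3.** *There is an absolute integer constant $A\ge1$ with the following property. From an instance of* GAP LABEL COVER *and an integer $1\le h\le m$, one can construct in time $N^{O(1)}$ a simple assignment instance with $m\le K\le n=N=m^{Ah}$, whose optimal value $opt$ satisfies:*

*(i) if the label cover instance is positive, then $opt\le1$;*

*(ii) if it is negative and $\log^{(h)}m\ge8$, then $opt\ge\log m/\log^{(h)}(2\log m)$;*

*(iii) if it is negative and $h\ge2\log^*m$, then $opt\ge h^2\log m/3600$.*

*Proof.* We first prove the three bounds for the min-max shortest path problem on $D$.

(i) Let $\sigma$ satisfy all edges, and take the path with $\sigma_\omega(i,u)=\sigma(u)$ throughout. For a star at $v$, every $\kappa_i(\omega)$ equals $\sigma(v)$, so the count (1) is exactly one. In each scenario the path thus visits one active word of each length, and its length is 1.

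For (ii) and (iii), fix any path. The active words of length $k$ depend only on $\rho_1,\dots,\rho_k$, so we can choose the rules one at a time. Let $y_k$ be the number of visited active words of length $k$. Put $t_0=s$ and $t_{k+1}=\log t_k$. We have $y_0=1=s/t_0$. By Proposition 2(i), we can ensure $y_k\ge s/t_k$ as long as $k\le h$ and $t_0,\dots,t_{k-1}\ge8$.

(ii) Here $t_{h-1}\ge\log^{(h)}m\ge8$. Hence $y_h\ge s/\log^{(h)}s\ge\log m/\log^{(h)}(2\log m)$.

(iii) Let $k_0$ be the first index with $t_{k_0}<8$. Then $k_0\le\log^*m\le h/2$, and we can ensure $y_{k_0}\ge s/8$. Put $x_i=1/\sqrt8+i/30$. Suppose that $k_0+i<h$ and $y_{k_0+i}\ge sx_i^2$. Applying Proposition 2(ii) to $\lceil sx_i^2\rceil\le m^3$ of these words gives a rule for which
$$y_{k_0+i+1}\ge s\Big(x_i^2+\frac{x_i}{12}\Big)\ge s\Big(x_i+\frac1{30}\Big)^2,$$
where the last inequality uses $x_i\ge1/15$. By induction, $y_h\ge s(h/60)^2\ge h^2\log m/3600$.

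To pass to assignments, we use the construction of Hoffman and Markowitz [12], as in [1]. Create a left vertex $x$ for each vertex of $D$ except the sink, and a right vertex $x'$ for each vertex except the source. Add an edge $(x,y')$ for each arc $(x,y)$, and an edge $(x,x')$ for each inner vertex $x$. A perfect matching selects one arc leaving the source and one arc entering the sink. At each inner vertex it selects either no arc, or one entering and one leaving arc. Since $D$ is acyclic, perfect matchings correspond exactly to paths.

Take $2m^3$ disjoint copies of this bipartite graph. Add isolated edges until each side has $m^{Ah}$ vertices, and complete the bipartite graph with *dummy* edges. The scenarios are as follows.

- For each copy and each scenario of $D$, one scenario gives cost 1 to the edges of that copy that represent arcs of length 1, and cost 0 to all other edges.
- One further scenario gives cost 1 to the dummy edges and cost 0 to all other edges.

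There are $m^{O(h)}$ words and $m^{O(h)}$ sequences of rules. For a large enough constant $A$, the padding is therefore possible, $m\le K\le m^{Ah}$, and the construction takes time $N^{O(1)}$.

The instance is simple. Under the last scenario, any assignment without dummy edges costs 0. Under the others, cost 0 is obtained by keeping the isolated edges and matching the left side of each copy to the right side of the next, cyclically.

In case (i), use the path found above in every copy, together with the isolated edges. In cases (ii) and (iii), consider any assignment. If it has at least $m^3$ dummy edges, its cost under the last scenario exceeds the claimed bound. Otherwise its dummy edges miss some copy entirely. On that copy it corresponds to a path, and the bound for paths applies. □

## 4 Polynomial time

A constant number of levels gives a polynomial reduction, and hence the following strengthening of Theorems 1 and 2 of [1].

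**Theorem 1.** *For every fixed integer $j\ge2$,* DISCRETE MIN-MAX ASSIGNMENT *and* DISCRETE MIN-MAX REGRET ASSIGNMENT *are NP-hard to approximate within $\log N/\log^{(j)}N$, even when all costs are in $\{0,1\}$. The same holds with $n$ or $K$ in place of $N$.*

*Proof.* Apply Proposition 3 with $h=j$, and let $X$ be any of $N,n,K$. Then $m\le X\le m^{Aj}$. Since $\log^{(j)}(2\log m)=o(\log^{(j)}m)$, for large $m$ we have $\log^{(j)}m\ge8$ and
$$\frac{\log X}{\log^{(j)}X}\le\frac{Aj\log m}{\log^{(j)}m}<\frac{\log m}{\log^{(j)}(2\log m)}.$$
Thus $opt\le1$ for positive instances, and $opt>\log X/\log^{(j)}X$ for negative ones. □

A slightly superpolynomial reduction takes the gap beyond $\log N$.

**Theorem 2.** *Unless $NP\subseteq DTIME(n^{O(\log^*n)})$, neither problem has a polynomial time $O(\log N)$-approximation algorithm, even when all costs are in $\{0,1\}$.*

*Proof.* Apply Proposition 3 with $h=2\log^*m$, so that $N=m^{O(\log^*m)}$. The gap is at least $h\log N/(3600A)$, which exceeds any fixed multiple of $\log N$ for large $m$. Such an algorithm would therefore decide GAP LABEL COVER in time $m^{O(\log^*m)}$. □

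## 5 Superpolynomial time

We bound the time needed for a ratio of order $h\log N$ from below (Section 5.1) and from above (Section 5.2).

### 5.1 Lower bound

Call an integer function $h(N)$ *admissible* if it is computable in time $N^{O(1)}$ and nondecreasing for large $N$.

**Theorem 3.** *Assume $NP\not\subseteq SUBEXP$. There is a constant $\gamma>0$ such that, for every admissible $h=h(N)$ satisfying*
$$2\log^*N\le h\le\gamma\,\frac{\log N}{\log\log N}$$
*for large $N$, neither problem can be approximated within $\gamma h\log N$ in time $2^{O(N^{\gamma/h})}$, even when all costs are in $\{0,1\}$.*

*Proof.* Since GAP LABEL COVER is *NP*-hard, there is a rational $\delta\in(0,1]$ such that it cannot be decided in time $2^{O(m^\delta)}$. Let $\gamma=\delta/(4000A)$, and suppose that an algorithm as in the statement exists. Let $N_0$ be a constant from which on $h$ is nondecreasing and satisfies the stated bounds.

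Given a label cover instance with $m>N_0$, find the least $N\ge N_0$ with $N\ge m^{Ah(N)}$. It exists because $N^{1/h(N)}\ge\log N$, and it exceeds $N_0$ because $N\ge m$. By minimality,
$$N-1<m^{Ah(N-1)}\le m^{Ah(N)}.$$
Hence $N=m^{Ah}$ with $h=h(N)$. The upper bound on $h$ gives
$$\log N\le N^{\gamma/h}=m^{A\gamma}\le m^\delta.$$
In particular $2\log^*m\le h\le m$, so Proposition 3(i) and (iii) apply.

Finding $N$, building the instance and running the algorithm take time $2^{O(m^\delta)}$. On a positive instance, the algorithm returns an assignment of value at most
$$\gamma h\log N=\gamma Ah^2\log m<h^2\log m/3600.$$
On a negative instance no such assignment exists. This contradicts the choice of $\delta$. □

### 5.2 A matching algorithm

The algorithm builds an assignment by augmenting paths. It finds them by a recursive greedy search in the manner of Chekuri and Pál [6], guided by exponential weights as in online routing [2]. For paths, a loss proportional to the recursion depth times $\log K$ was obtained by linear programming in [17].

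**Theorem 4.** *For every integer $h\ge1$, both problems can be approximated within $O(h\log K+\log n)$ in time $(2n)^{O(hn^{1/h})}$ times a polynomial in the input length. For $h\le\log N/\log\log N$, the first factor of the running time is $2^{O(N^{3/h})}$.*

*Proof.* For each scenario, compute an integral optimal dual solution of the classical assignment problem. The reduced costs are nonnegative integers, and the reduced cost of an assignment equals its regret under that scenario. It is therefore enough to treat the min-max problem.

We can test whether $opt=0$ by looking for a perfect matching among the edges that cost 0 in all scenarios. So assume $opt\ge1$, and put
$$\rho=(2h+1)\lceil\log K\rceil+3\lceil\log n\rceil+3.$$
We describe a procedure that, given an integer $B\ge opt$, finds an assignment of value at most $\rho B$. Binary search then yields a value $B$ at which the procedure succeeds and such that either $B=1$ or it fails at $B-1$. This $B$ is at most $opt$.

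Let $B\ge opt$. Delete every edge that costs more than $B$ in some scenario, and divide all costs by $B$. Each remaining edge has a cost vector $c(e)\in[0,1]^K$, and some perfect matching $a^*$ has total cost at most 1 in every coordinate.

Given a matching $M$, orient its edges from right to left, with cost vector zero. Orient all other edges from left to right, with cost vector $c(e)$. For a positive vector $w\in\mathbb Q^K$ and a walk $W$, define
$$(w\circ W)_k=w_k\prod_{e\in W}\Big(1+\frac{c_k(e)}{2h}\Big),\qquad\Delta(w,W)=\|w\circ W\|_1-\|w\|_1,$$
where arcs are counted with multiplicity.

Let $d=\lceil(2n)^{1/h}\rceil$. The routine $\mathrm{Walk}_j(x,y,w)$ either fails or returns a walk from $x$ to $y$.

- For $j=0$, it returns the empty walk if $x=y$, and the arc $(x,y)$ if this arc exists. Otherwise it fails.
- For $j\ge1$, it tries every vertex sequence $x=x_0,x_1,\dots,x_d=y$. Starting from $w^0=w$, it computes $W_i=\mathrm{Walk}_{j-1}(x_{i-1},x_i,w^{i-1})$ and $w^i=w^{i-1}\circ W_i$ for $i=1,\dots,d$. Among the sequences for which no call fails, it returns a concatenation $W=W_1\cdots W_d$ minimizing $\Delta(w,W)$. If there is no such sequence, it fails.

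*Claim.* Let $0\le j\le h$. Let $P$ be a path from $x$ to $y$ with at most $d^j$ arcs, whose cost vector $c(P)$ is at most 1 in every coordinate. Then $\mathrm{Walk}_j(x,y,w)$ returns a walk $W$ with
$$\Delta(w,W)\le\frac{\langle w,c(P)\rangle}{2h-j}.$$

This is immediate for $j=0$. For $j\ge1$, cut $P$ into $d$ possibly empty subpaths $P_i$ with at most $d^{j-1}$ arcs each. Consider the sequence formed by their endpoints, and let $\Delta=\|w^d\|_1-\|w\|_1$. The weights never decrease, so the induction hypothesis gives
$$(2h-j+1)\Delta\le\sum_{i=1}^d\langle w^{i-1},c(P_i)\rangle\le\langle w^d,c(P)\rangle\le\langle w,c(P)\rangle+\Delta.$$
The last step uses $c(P)\le1$. The returned walk is at least as good as this candidate, which proves the claim.

The procedure starts with $M=\emptyset$ and $w=(1,\dots,1)$. While $M$ is not perfect, it calls $\mathrm{Walk}_h(x,y,w)$ for every unmatched left vertex $x$ and unmatched right vertex $y$, and keeps a returned walk $W$ with the least $\Delta(w,W)$. It replaces $w$ by $w\circ W$, and augments $M$ along a simple path contained in $W$ with the same endpoints.

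Suppose $|M|=n-q$ with $q\ge1$. The symmetric difference of $M$ and $a^*$ contains $q$ vertex-disjoint augmenting paths, each with at most $2n\le d^h$ arcs. Their left-to-right arcs belong to $a^*$, so their cost vectors sum to at most 1 in every coordinate. One of them therefore has $\langle w,c(P)\rangle\le\|w\|_1/q$. By the claim, this iteration multiplies $\|w\|_1$ by at most $1+1/(hq)$. At the end,
$$\|w\|_1\le K\exp\big((1+\ln n)/h\big).$$

Every edge of the final assignment $a$ was traversed from left to right by one of the kept walks. Since $\ln(1+t/(2h))\ge t/(2h+1)$ for $t\in[0,1]$, we have $w_k\ge\exp(c_k(a)/(2h+1))$ for each $k$. Thus
$$c_k(a)\le(2h+1)\ln K+3(1+\ln n)\le\rho.$$

Each call makes at most $(2n)^d$ recursive calls, and the recursion has depth $h$. All walks have at most $d^h$ arcs, so each weight is a product of $O(nd^h)$ rational factors. The running time is therefore $(2n)^{O(dh)}$ times a polynomial in the input length, with $d\le4n^{1/h}$.

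Finally, if $h\le\log N/\log\log N$, then $h\le\log N\le N^{1/h}$ for $N\ge4$. Hence $hn^{1/h}\log(2n)=O(N^{3/h})$. □

**Corollary 1.** *Both problems can be approximated within $O(\log^2N/\log\log N)$ in quasi-polynomial time. If $NP\not\subseteq SUBEXP$, then for every integer $p\ge1$ neither can be approximated within $\frac{\gamma^2}{2p}\log^2N/\log\log N$ in time $2^{O(\log^pN)}$, even when all costs are in $\{0,1\}$. Here $\gamma$ is the constant of Theorem 3.*

*Proof.* For the first statement, use Theorem 4 with $h=\lfloor\log N/\log\log N\rfloor$. For the second, let $x=\gamma\log N/(p\log\log N)$, and use Theorem 3 with an admissible $h$ lying between $x/2$ and $x$ for large $N$. Then $N^{\gamma/h}\ge\log^pN$, and $\gamma h\log N$ is at least the stated ratio. □

The algorithm also limits any improvement of Theorem 1.

**Corollary 2.** *If $f(N)/\log N\to\infty$, then neither problem is NP-hard to approximate within $f(N)$, unless $NP\subseteq SUBEXP$.*

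*Proof.* A polynomial reduction from satisfiability, on formulas of length $L$, produces instances with $N\le L^p$ for some constant $p$. For each fixed $h$, Theorem 4 gives a ratio below $f(N)$ for large $N$, and instances with bounded $N$ can be solved exactly. Satisfiability would then be decidable in time $2^{O(L^{3p/h})}$ for every $h$. □

## 6 Conclusions

For discrete scenarios, the strong *NP*-hardness of the min-max and min-max regret assignment problems extends to an almost logarithmic gap, already with costs 0 and 1. If $NP\not\subseteq SUBEXP$, polynomial reductions cannot prove a superlogarithmic gap. Under the same assumption, the ratios from order $\log N\log^*N$ to order $\log^2N/\log\log N$ follow the trade-off of Theorems 3 and 4.

We leave two questions open. The first is whether a factor $\Omega(\log N)$ is *NP*-hard: our reduction needs about $\log^*m$ levels to reach it, and so just fails to be polynomial. The second is whether the ratio $O(\log^2N/\log\log N)$ can be attained in polynomial time.
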